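\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}

\title{Learning Thinking Hierarchy without Exclusive Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people report an answer together with a guess about other people's answers, the reports can reveal who thinks at a higher level. Kong et al.\ recover this thinking hierarchy in exponential time, provided that different thinking types never give the same answer. Yet careful thinkers sometimes make the mistakes of careless ones. Can the hierarchy be learned when answers are shared? We assume only that each type has an answer which is given by nobody except that type and the types above it. For $k$ types and $n$ answers we give 1) an algorithm that recovers the hierarchy in $O(kn^2)$ operations, for all parameter values outside an explicit set of measure zero; 2) a uniqueness theorem; 3) a finite-sample guarantee. The exceptional set is empty in the setting of Kong et al., under the anchor condition, and when every type predicts all lower types. We also show that a) our condition can hold with just $k(k-1)/2$ zero parameters, which is the minimum for identifiability and half of what anchors or sufficient scattering require; b) the exceptional set cannot be removed in general; c) a natural weakening of the condition makes the problem non-identifiable and NP-hard.
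\end{abstract}

\section{Introduction}

A crowd can be wrong even when some of its members know better. Those members can often be recognized by their ability to foresee the mistakes of the others. Kong, Li, Zhang, Huang and Wu \cite{kong} build a model on this observation. Each respondent reports an answer and a prediction, and the joint distribution of the two is
\[
\M=\W^\top\Lam\W .
\]
The rows of $\W$ are the answer distributions of the thinking types. The matrix $\Lam$ records which type predicts which, and it is upper-triangular when the types are listed from most to least sophisticated.

The main theorem of \cite[Section 2.3]{kong} recovers this list when $\W$ is a permutation matrix or a hard clustering, so that every answer belongs to a single type. The algorithm takes $O(2^nn^2)$ time in the first case and enumerates all partitions of the $n$ answers in the second. When types share answers, it returns a least-squares fit, which may have the wrong order. Here is a constructed instance.

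\begin{example}\label{eg:intro}
A puzzle has answers ``4'', ``3'' and ``6'', listed in this order. The top type answers ``4'' but slips to ``6'' half of the time. The middle type answers ``3'' and the bottom type answers ``6''. Let
\[
\W=\begin{bmatrix}\frac12&0&\frac12\\0&1&0\\0&0&1\end{bmatrix},\qquad
\Lam=\frac1{15}\begin{bmatrix}4&6&2\\0&1&1\\0&0&1\end{bmatrix},\qquad
\M=\frac1{15}\begin{bmatrix}1&3&2\\0&1&1\\1&3&3\end{bmatrix}.
\]
The default algorithm of \cite{kong} orders the answers so as to maximize the sum of squares above the diagonal. It returns $4,6,3$, because the predictions of the top type make ``6'' look sophisticated. The true order is $4,3,6$.
\end{example}

\paragraph{Key question} Can we recover the hierarchy efficiently when answers are shared, even if only the top type has an answer of its own?

\paragraph{Our approach} We ask for exclusiveness in one direction only. Each type must have a \emph{signature}, an answer that may be shared with the types above it but with no others. The signature of a top type is then exclusive. One step of Gaussian elimination at that answer reveals the type and removes it, after which the signature of the next type becomes exclusive.

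The difficulty is to locate the pivot. A top signature never loses a pairwise comparison of $M_{a,c}$ with $M_{c,a}$. But when a type fails to predict some lower types, as observed in \cite{kong}, other answers may never lose either. We show that these false candidates have a restricted form. We then separate them from the true pivot by a cancellation which the true pivot always produces and which they almost never do.

Theorem~\ref{thm:main} strengthens the recovery theorem of \cite{kong} in both scope and running time. Theorem~\ref{thm:noise} treats sampled data. Section~\ref{sec:limits} shows in which senses the assumptions are tight.

\subsection{Related work}

\paragraph{Aggregation with predictions} Prelec, Seung and McCoy \cite{prelec} use predictions to correct a mistaken majority. Kong and Schoenebeck \cite{ks} assume that experts can reason about non-experts, in the spirit of cognitive hierarchy theory \cite{camerer}. The model we study and its formulation as non-negative congruence triangularization (NCT) are from \cite{kong}. That paper also proves uniqueness when each type has an \emph{anchor}, an answer given by no other type. We know of no later improvement of its recovery theorem.

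\paragraph{Non-negative tri-factorization} The strongest guarantees we know for $\W^\top\Lam\W$ come from topic models and Markov models. With anchors \cite{donoho}, the factors can be learned in polynomial time \cite{agm,duan}. Under the weaker condition of sufficient scattering, they are identified by a non-convex determinant minimization \cite{hfs,saha}; see \cite{barbarino} for robustness under a stronger form of scattering. Both conditions force at least $k-1$ zeros in each of the $k$ rows of $\W$ \cite[Section 3]{hfs}, so neither covers Example~\ref{eg:intro}.

These results allow a general invertible $\Lam$. We use its triangularity to halve the number of zeros. For triangular $\Lam$, our condition strictly contains the anchor condition and is incomparable with sufficient scattering. Tensor methods \cite{tensor} need no zeros, but they require three observations per respondent, whereas $\M$ records two.

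\paragraph{Triangular factors} Removing the ambiguity of a factorization by a triangular pattern of zeros is a classical idea in factor analysis \cite{geweke}. Markham \cite{markham} characterizes the matrices with non-negative $LU$ factors for a given order of the indices. In our problem, the order, the pivots and their number all have to be found.

\section{Learning Thinking Hierarchy with Shared Answers}

Section~\ref{sec:model} states the model and our assumption. Section~\ref{sec:elim} shows how to remove one type. Sections~\ref{sec:infer} and~\ref{sec:sample} learn the hierarchy from exact and from sampled data.

\subsection{Thinking hierarchy with signatures}\label{sec:model}

Let $T$ be a set of $k$ types and $A$ a set of $n$ answers. A \emph{model} is a pair $(\W,\Lam)$ with the following properties.
\begin{itemize}
\item $\W$ is a $k\times n$ matrix whose rows are probability distributions. We write row $t$ as a column vector $\w_t$, with support $A_t$. Type $t$ \emph{gives} the answer $a$ if $a\in A_t$.
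\item $\Lam$ is a non-negative $k\times k$ matrix with positive diagonal, and some ordering of $T$ makes it upper-triangular. Every such ordering is a \emph{valid hierarchy}.
\end{itemize}
The model generates $\M=\W^\top\Lam\W$. It is \emph{normalized} if the entries of $\Lam$ sum to one. In that case $\Lambda_{s,t}$ is the probability that a respondent draws her answer from $\w_s$ and her prediction from $\w_t$. As in \cite{kong}, an algorithm \emph{finds the thinking hierarchy} if it outputs the rows of $\W$ in the order of a valid hierarchy.

The uniqueness proof in \cite{kong} also uses a positive diagonal. Without it even hard clusterings are ambiguous, since two types that predict only a common third type can be merged. When $\W$ is a permutation matrix, zeros on the diagonal are harmless: replace $\M$ by $\M+\I=\W^\top(\Lam+\I)\W$.

Write $s\to t$ if $s\ne t$ and $\Lambda_{s,t}>0$. Write $s\succ t$ if there is a directed path from $s$ to $t$, and $s\succeq t$ if $s\succ t$ or $s=t$. The valid hierarchies are the linear extensions of this partial order.

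\begin{definition}[Signatures]
An answer is a \emph{signature} of type $t$ if $t$ gives it and every type $s$ that gives it satisfies $s\succeq t$. A model is \emph{progressive} if every type has a signature.
\end{definition}

Equivalently, in every valid hierarchy, each type gives an answer that no lower-ranked type gives. To get a signature of $t$ from this property, use a hierarchy that lists the types $s\succeq t$ first.

Anchors are signatures, so all hard clusterings are progressive. In a progressive model, one signature column per type gives a $k\times k$ submatrix $\V$ of $\W$ with positive diagonal, and $\V$ is upper-triangular in every valid hierarchy. In particular, $\W$ has rank $k$.

\subsection{Triangularization by elimination}\label{sec:elim}

Call $R\subseteq T$ a \emph{lower set} if $s\in R$ and $s\to t$ imply $t\in R$. A \emph{source} of $R$ is a type $i\in R$ with no arrow into it from $R$. Removing a source leaves a lower set. Put
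\[
\M^R=\sum_{s,t\in R}\Lambda_{s,t}\w_s\w_t^\top,\qquad
h_i(c)=\sum_{t:\,i\to t}\Lambda_{i,t}W_{t,c},\qquad
g_i(c)=\Lambda_{i,i}W_{i,c}+h_i(c).
\]
An answer is \emph{private} to $i\in R$ if $i$ is the only type in $R$ that gives it. The signature of a source $i$ is private to $i$, because no $s\in R$ satisfies $s\succ i$.

\begin{claim}\label{claim:elim}
Let $R$ be a lower set, let $\bS=\M^R$, and let $a$ be private to a source $i$. Then
\[
S_{c,a}=\Lambda_{i,i}W_{i,a}W_{i,c},\qquad
S_{a,c}=W_{i,a}\,g_i(c),\qquad
\bS-\frac{\bS_{\cdot,a}\bS_{a,\cdot}}{S_{a,a}}=\M^{R\setminus\{i\}} .
\]
\end{claim}

\begin{proof}
In $S_{c,a}$ only the terms with $t=i$ survive, and these force $s=i$ because $i$ is a source. In $S_{a,c}$ only the terms with $s=i$ survive. Hence $S_{b,a}S_{a,c}/S_{a,a}=W_{i,b}\,g_i(c)$, which is the sum of all terms of $S_{b,c}$ that involve $i$.
\end{proof}

So column $a$ is a multiple of $\w_i$, and $S_{a,c}-S_{c,a}=W_{i,a}h_i(c)\ge0$ for every $c$. The following answers are the ones that can be mistaken for such a pivot.

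\begin{definition}[Decoys]
An answer $b$ is a \emph{decoy} for type $i$ if
\begin{enumerate}
\item $i$ gives $b$, but no type $t$ with $i\to t$ gives $b$; and
\item some type $t\prec i$ gives $b$, and every such type has $A_t\subseteq A_i$.
\end{enumerate}
\end{definition}

There are no decoys in any of the following cases.
\begin{itemize}
\item No support $A_t$ is contained in another. This covers hard clusterings and anchors.
\item The relation $\to$ is transitive. For instance, each type may predict all lower types.
\item We have $1\to2\to\dots\to k$ and $A_1\supseteq\dots\supseteq A_k$. For instance, each type may predict only the next one while slipping to the answers of all lower ones.
\end{itemize}

When decoys exist, we exclude certain numerical coincidences.

\begin{definition}[Regular models]\label{def:regular}
Let $b$ be a decoy for $i$, let $c\in A$, and let $\mathbf Z=\M^{\{t:\,t\prec i\}}$. Put
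\[
\kappa(i,b,c)=W_{i,b}h_i(c)+Z_{b,c}-Z_{c,b},\qquad
f(i,b,c)=g_i(c)Z_{b,b}-\Lambda_{i,i}W_{i,b}Z_{b,c}.
\]
The triple $(i,b,c)$ is \emph{critical} if $\kappa(i,b,c)>0$. The model is \emph{regular} if $f\neq0$ on every critical triple.
\end{definition}

\subsection{Inferring the hierarchy from the joint distribution}\label{sec:infer}

\paragraph{Elimination Algorithm (Exact) $EL(\M)$} The algorithm has two tolerances $\theta$ and $\tau$, both equal to zero in this subsection. Start with $\bS=\M$. Repeat the following steps while some diagonal entry of $\bS$ exceeds $\theta$.
\begin{enumerate}
\item Let $C=\{a:\ S_{a,a}>\theta\text{ and }S_{c,a}-S_{a,c}\le\theta\text{ for all }c\}$. Report failure if $C$ is empty.
\item Let $\Gamma(a)=\{c:S_{c,a}>\theta\}$. Choose $a_0\in C$ with $|\Gamma(a_0)|$ smallest, and let $F=\{a\in C:\Gamma(a)=\Gamma(a_0)\}$.
\item Say that $b$ \emph{displaces} $a$ if some answer $c$ satisfies
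\[
S_{b,c}-S_{c,b}>\theta\qquad\text{and}\qquad |S_{a,c}S_{b,b}-S_{a,b}S_{b,c}|\le\tau .
\]
Set $a=a_0$ and scan $F$ once. Whenever the scanned answer $b$ displaces $a$, replace $a$ by $b$.
\item Take column $a$ of $\bS$, set its entries outside $\Gamma(a)$ to zero, and scale it to sum to one. Output it as the next type.
\item Replace $\bS$ by $\bS-\bS_{\cdot,a}\bS_{a,\cdot}/S_{a,a}$.
\end{enumerate}

\paragraph{From types to answers} To rank the answers, assign each one to the lowest-ranked type that gives it. In Example~\ref{eg:intro}, the first round has $C=\{4\}$ and outputs $(\frac12,0,\frac12)$. Step 5 turns the last row of $15\M$ into $(0,0,1)$, and the next two rounds give the correct order $4,3,6$.

\paragraph{Theoretical justification} Our main result is the following. It and all remaining statements are proved in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Let $\M$ be generated by a progressive model $(\W,\Lam)$.
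\begin{enumerate}
\item \emph{(Recovery)} If the model is regular, then $EL(\M)$ finds the thinking hierarchy. It uses $O(kn^2)$ arithmetic operations and comparisons, and it is not told $k$.
\item \emph{(Uniqueness)} If the model is regular, then every progressive model that generates $\M$ equals $(\W,\Lam)$ up to renaming the types. The other model need not be regular or have $k$ types a priori.
\item \emph{(Regularity)} A model without decoys is regular. In general, fix $\W$ and the off-diagonal entries of $\Lam$. The diagonals for which the model is not regular lie in the zero sets of at most $kn^2$ non-zero polynomials of degree at most two. In particular, they have measure zero.
\end{enumerate}
\end{theorem}

Once $\W$ is known, $\Lam=(\W^+)^\top\M\W^+$, where $+$ denotes the pseudo-inverse. There is also a mirror version of the theorem. If each type has an answer that it shares only with types below it, then $(\W,\Lam^\top)$ is progressive, so we can apply the theorem to $\M^\top$ and reverse the output.

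\subsection{Inferring the hierarchy from a sample}\label{sec:sample}

Repeating Step 5 on a noisy matrix $\hat\M$ may accumulate errors. We therefore recompute the residual from the input in each round.

\paragraph{Elimination Algorithm (Robust) $EL^+(\hat\M,\theta,\tau)$} Start with $\bS=\hat\M$ and keep Steps 1--4. In round $r$, replace Step 5 by
\[
P=\{b:|S_{b,b}S_{a,a}-S_{b,a}S_{a,b}|\le\tau\},\qquad
\bS\leftarrow\hat\M-\hat\M_{\cdot,P}\big([\hat\M_{P,P}]_r\big)^+\hat\M_{P,\cdot}\,.
\]
Here $[\,\cdot\,]_r$ is a best rank-$r$ approximation, obtained by truncating the singular value decomposition.

Three quantities govern the error for a normalized progressive model.
\begin{itemize}
\item $\gamma>0$ is a lower bound on the non-zero entries of $\W$ and $\Lam$.
\item $\sigma=\sigma_{\min}(\V)^2\,\sigma_{\min}(\Lam)$, for the best choice of signature columns $\V$. The algorithm need not know this choice.
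\item $\Delta\in(0,\gamma^5]$ is a lower bound on $|f|$ over the critical triples with $\kappa\ge\gamma^3/4$. If there are no decoys, we can take $\Delta=\gamma^5$.
\end{itemize}

\begin{theorem}\label{thm:noise}
Suppose that $\|\hat\M-\M\|_2\le\varepsilon\le\gamma\Delta\sigma^2/150$. Then $EL^+(\hat\M,\gamma^3/2,\gamma\Delta/2)$ outputs exactly $k$ vectors $\hat\w_t$, in the order of a valid hierarchy. Each has support exactly $A_t$ and satisfies
\[
\|\hat\w_t-\w_t\|_1\le\frac{28\,\varepsilon}{\gamma^{5/2}\sigma^2}.
\]
If $\hat\M$ is the empirical distribution of $N$ independent answer-prediction pairs, then with probability at least $1-\beta$ we have $\|\hat\M-\M\|_2\le\big(1+\sqrt{\ln(1/\beta)}\big)/\sqrt N$.
\end{theorem}

Thus $O(\gamma^{-2}\Delta^{-2}\sigma^{-4}\log(2/\beta))$ respondents suffice. The proof also shows that for every regular progressive model, the prior-free choice $\theta=\tau=N^{-1/3}$ recovers the supports and their order with probability tending to one.

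The margin $\Delta$ is typically not small, in the sense of smoothed analysis \cite{st}.

\begin{proposition}\label{prop:smooth}
Fix $\W$ and the off-diagonal entries of $\Lam$ in a progressive model, with non-zero entries at least $\gamma$. Draw the diagonal entries independently, with densities at most $\phi$. Suppose that they are always at least $\gamma$, and that the sum of all entries of $\Lam$ always lies in $[1/2,1]$. Then with probability at least $1-\beta$, the normalized model admits $\Delta=\beta\gamma^6/(32\phi kn^2)$.
\end{proposition}

\section{Limits}\label{sec:limits}

\paragraph{The number of zeros is optimal} Order the types so that $\Lam$ is upper-triangular. A \emph{pattern} specifies which entries of $\W$, and which entries of $\Lam$ above the diagonal, are zero. All other such entries are positive.

\begin{proposition}\label{prop:zeros}
Let $k\le n$. If a pattern has fewer than $k(k-1)/2$ zeros, then almost every model with that pattern generates the same $\M$ as another model with that pattern which is not a renaming of it.
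\end{proposition}

Theorem~\ref{thm:main} meets this bound. Number the types and the answers, and let $W_{t,a}=0$ for $a<t$ be the only zeros. There are $k(k-1)/2$ of them. Answer $t$ is a signature of type $t$ and the relation $\to$ is transitive, so every model with this pattern is recovered. By comparison, anchors and sufficient scattering need $k(k-1)$ zeros, and hard clusterings need $n(k-1)$.

\paragraph{Regularity cannot be dropped} The exceptional set in Theorem~\ref{thm:main} contains instances that no algorithm can resolve.

\begin{example}
We have
\[
\begin{bmatrix}4&8&2&4\\2&5&4&8\\2&4&4&8\\4&8&2&5\end{bmatrix}=\W^\top\Lam\W
\quad\text{for}\quad
\W=\begin{bmatrix}2&1&1&2\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\quad
\Lam=\begin{bmatrix}1&3&0&0\\0&1&3&6\\0&0&3&6\\0&0&0&1\end{bmatrix}.
\]
Dividing the first row of $\W$ by $6$, and multiplying the first row and column of $\Lam$ by $6$, gives a model. It is progressive, and its only valid hierarchy is $1,2,3,4$. The matrix on the left does not change when we exchange answers $1\leftrightarrow3$ and $2\leftrightarrow4$. Exchanging these columns of $\W$ therefore gives a second progressive model with the same $\M$. The top-ranked answer is $1$ in the first model and $3$ in the second.
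\end{example}

\paragraph{One valid hierarchy is not enough} Call a model \emph{weakly progressive} if in \emph{some} valid hierarchy, rather than in every one, each type gives an answer that no lower-ranked type gives. Uniqueness then fails already for two types. Every positive definite $2\times2$ matrix with positive entries has two non-negative Cholesky factorizations, one for each order of the answers. These are two different weakly progressive models with diagonal $\Lam$. Efficient computation fails as well.

\begin{proposition}\label{prop:hard}
It is NP-hard to decide whether a given rational matrix is generated by a weakly progressive model, even if the matrix is symmetric and positive definite.
\end{proposition}

\section{Discussion}

The asymmetry that defines a thinking hierarchy can replace half of the sparsity that general factorization methods require. Like the anchor condition, progressiveness is a modelling assumption. Our uniqueness holds among progressive models, and $\M$ may have other NCT solutions.

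The theorem of \cite{kong} also gives an exact least-squares fit for arbitrary input. We do not extend that part, and offer Theorem~\ref{thm:noise} in its place. Exact fitting is NP-hard already over permutations, since for a zero-one matrix it is the feedback arc set problem \cite{karp}.

Our sample bound depends on the smallest non-zero parameter, and its exponents are not optimized. We have run no experiments. Finding the optimal sample size, and testing on survey data how often signatures exist, are natural next steps.

\appendix

\section{Proofs}\label{sec:proofs}

We first analyze a single round, in a form that covers both exact and noisy input. In the next two lemmas the model is progressive and normalized, and $\gamma>0$ bounds its non-zero entries from below. The set $R$ is a non-empty lower set and $\bS=\M^R$. We write $T_R(b)$ for the set of types in $R$ that give $b$.

Every entry of $\bS$ lies in $[0,1]$ and is a sum of terms $W_{s,b}\Lambda_{s,t}W_{t,c}$, each of which is zero or at least $\gamma^3$. Since $\Lam$ has positive diagonal, $S_{b,b}>0$ exactly when $T_R(b)\ne\emptyset$.

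\begin{lemma}\label{lem:unbeaten}
Suppose that $S_{c,b}-S_{b,c}<\gamma^3$ for all $c$. Then every $\succeq$-maximal element $i$ of $T_R(b)$ is a source of $R$ and satisfies $h_i(b)=0$.
\end{lemma}

\begin{proof}
Take any $j\in R$ with $j\succeq i$, and let $c$ be a signature of $j$. A non-zero term $W_{s,b}\Lambda_{s,t}W_{t,c}$ of $S_{b,c}$ has $s\in T_R(b)$ and $s\succeq t\succeq j\succeq i$. By maximality, $s=t=i$. Thus $S_{b,c}=W_{i,b}\Lambda_{i,i}W_{i,c}$, which is also the $(i,i)$ term of $S_{c,b}$. It follows that
\[
\gamma^3>S_{c,b}-S_{b,c}=\sum_{s,t\in R,\ (s,t)\ne(i,i)}W_{s,c}\Lambda_{s,t}W_{t,b},
\]
so every term on the right is zero. If $j\to i$, the $(j,i)$ term would be positive. Hence $i$ is a source. Taking $j=i$, the vanishing of the terms $(i,t)$ gives $h_i(b)=0$.
\end{proof}

\begin{lemma}\label{lem:round}
Run Steps 1--3 on a matrix $\hat\bS$ whose entries differ from those of $\bS$ by at most $\eta\ge0$, where
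\begin{equation}\label{eq:tol}
2\eta\le\theta,\qquad \theta+2\eta<\gamma^3,\qquad 5\eta\le\tau,\qquad \tau+5\eta<\gamma^6 .
\end{equation}
Then there is a source $i$ of $R$ with the following properties.
\begin{enumerate}
\item[(a)] The set $F$ contains an answer private to $i$. Every $b\in F$ has $\Gamma(b)=A_i$, and is either private to $i$ or a decoy for $i$.
\item[(b)] Every private answer in $F$ displaces every decoy in $F$.
\item[(c)] Suppose also that
\begin{equation}\label{eq:gap}
\gamma|f|>\tau+5\eta\quad\text{on every critical triple with }\kappa>\theta-2\eta .
\end{equation}
Then no decoy in $F$ displaces a private answer in $F$, and Step 3 ends at an answer private to $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tol}, an entry of $\hat\bS$ exceeds $\theta$ exactly when the same entry of $\bS$ is positive. Passing from $\bS$ to $\hat\bS$ changes a difference of two entries by at most $2\eta$. It changes a $2\times2$ minor by at most $4\eta+2\eta^2\le5\eta$.

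(a) By Claim~\ref{claim:elim}, the signature of any source $j$ belongs to $C$, and its set $\Gamma$ is $A_j$. Every $b\in C$ satisfies the hypothesis of Lemma~\ref{lem:unbeaten}, since $\theta+2\eta<\gamma^3$. The diagonal terms of $\Lam$ show that
\begin{equation}\label{eq:supp}
\Gamma(b)\supseteq A_t\qquad\text{for all }t\in T_R(b).
\end{equation}

Let $i$ be maximal in $T_R(a_0)$. It is a source by Lemma~\ref{lem:unbeaten}. By \eqref{eq:supp} and the minimality of $|\Gamma(a_0)|$, we get $\Gamma(a_0)=A_i$. So $F$ contains the signature of $i$, which is private to $i$.

Now let $b\in F$ and $t\in T_R(b)$. By \eqref{eq:supp}, $A_t\subseteq A_i$. In particular $i$ gives the signature of $t$, so $i\succeq t$. A maximal element of $T_R(b)$ is a source, so it must be $i$. Thus $i$ gives $b$, and $h_i(b)=0$ by Lemma~\ref{lem:unbeaten}. All types $t\prec i$ belong to $R$. Hence $b$ is private to $i$ if none of them gives $b$, and is a decoy for $i$ otherwise.

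For the remaining parts, let $a\in F$ be private and $b\in F$ a decoy. Put $D=\{t:t\prec i\}$ and $\mathbf Z=\M^D$. Since $T_R(b)\subseteq\{i\}\cup D$ and $D$ is a lower set, every $c$ satisfies
\begin{equation}\label{eq:row}
S_{b,c}=W_{i,b}\,g_i(c)+Z_{b,c},\qquad S_{c,b}\ge W_{i,c}\Lambda_{i,i}W_{i,b}+Z_{c,b}.
\end{equation}
Subtracting gives
\begin{equation}\label{eq:skew}
S_{b,c}-S_{c,b}\le\kappa(i,b,c).
\end{equation}

(b) Let $t$ be maximal among the types in $D$ that give $b$. We do not have $i\to t$, so a path from $i$ to $t$ ends with an arrow $j\to t$ for some $j\in D$. Let $c$ be a signature of $j$.

A non-zero term of $Z_{b,c}$ would require a type $s\in D$ that gives $b$ and satisfies $s\succeq j\succ t$. There is none, so $Z_{b,c}=0$. On the other hand, $Z_{c,b}\ge W_{j,c}\Lambda_{j,t}W_{t,b}\ge\gamma^3$. Using $b\in C$ and \eqref{eq:skew},
\[
-\gamma^3<S_{b,c}-S_{c,b}\le W_{i,b}h_i(c)-\gamma^3 .
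\]
Hence $h_i(c)>0$, and therefore $S_{a,c}-S_{c,a}=W_{i,a}h_i(c)\ge\gamma^3$. By Claim~\ref{claim:elim} and \eqref{eq:row}, we also have
\[
S_{b,c}S_{a,a}-S_{b,a}S_{a,c}=S_{a,a}Z_{b,c}=0 .
\]
In $\hat\bS$ the first of these quantities exceeds $\theta$, and the second has absolute value at most $\tau$. So $c$ witnesses that $a$ displaces $b$.

(c) Let $c$ satisfy $\hat S_{b,c}-\hat S_{c,b}>\theta$. By \eqref{eq:skew}, $\kappa(i,b,c)>\theta-2\eta\ge0$, so the triple is critical and \eqref{eq:gap} applies. Claim~\ref{claim:elim}, \eqref{eq:row} and $g_i(b)=\Lambda_{i,i}W_{i,b}$ give
\[
S_{a,c}S_{b,b}-S_{a,b}S_{b,c}=W_{i,a}\big(g_i(c)Z_{b,b}-g_i(b)Z_{b,c}\big)=W_{i,a}\,f(i,b,c).
\]
The absolute value exceeds $\tau+5\eta$, so the same minor of $\hat\bS$ exceeds $\tau$ in absolute value. Thus $b$ does not displace $a$.

By (b), the current answer in Step 3 is private once the scan has passed a private answer. By what we have just shown, it then stays private.
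\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scaling $\Lam$ affects neither regularity nor the output of $EL$, so in the first two parts we may assume that the model is normalized. We use Lemma~\ref{lem:round} with $\eta=\theta=\tau=0$. Then \eqref{eq:tol} holds, and \eqref{eq:gap} is regularity.

\emph{Recovery.} Initially $\bS=\M^T$. Suppose that a round starts with $\bS=\M^R$ for a non-empty lower set $R$. By Lemma~\ref{lem:round}, it selects an answer private to a source $i$. By Claim~\ref{claim:elim}, it outputs $\w_i$ and leaves $\M^{R\setminus\{i\}}$. The algorithm stops exactly when $R$ is empty. Removing sources one at a time produces a valid hierarchy. There are $k$ rounds, and each step of a round takes $O(n^2)$ operations.

\emph{Uniqueness.} Let $(\W',\Lam')$ be another progressive model for $\M$, with type set $T'$. It is normalized too, as $\Lam'$ and $\M$ have the same sum of entries. Suppose that a round starts with $\bS=\M^R=\M'^{R'}\ne0$, for lower sets $R$ and $R'$ of the two models. This holds initially. The round selects an answer $a$ that is private to a source $i$ in the first model.

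Parts (a) and (b) of Lemma~\ref{lem:round} do not need regularity, so they apply to the second model. They give a source $i'$ of $R'$ and an answer $a'\in F$ private to $i'$. We claim that $a$ is private to $i'$.

If not, $a$ is a decoy for $i'$, so $a'$ displaces $a$. Displacement depends only on $\bS$. By parts (a) and (c) for the first model, $a'$ is then private to $i$. Now apply Claim~\ref{claim:elim} with pivot $a'$ in both models:
\[
0=M^{R\setminus\{i\}}_{a,a}=S_{a,a}-\frac{S_{a,a'}S_{a',a}}{S_{a',a'}}=M'^{\,R'\setminus\{i'\}}_{a,a}>0 .
\]
This contradiction proves the claim.

Claim~\ref{claim:elim} with pivot $a$ now gives $\w_i=\w'_{i'}$ and $\M^{R\setminus\{i\}}=\M'^{R'\setminus\{i'\}}$. We continue until $\bS=0$, when both lower sets are empty. Thus $\W'=\W$ after renaming. Since $\W$ has full row rank, $\Lam'=\Lam$.

\emph{Regularity.} Without decoys there are no critical triples. In general, write $d_t=\Lambda_{t,t}$. The decoys do not depend on $d$. Neither does $\kappa$, because the diagonal terms cancel in $Z_{b,c}-Z_{c,b}$. There are at most $kn^2$ critical triples. Fix one of them. Then
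\begin{equation}\label{eq:f}
f=d_i\big(W_{i,c}Z_{b,b}-W_{i,b}Z_{b,c}\big)+h_i(c)Z_{b,b}.
\end{equation}
Here $\mathbf Z$ is affine in $d$ and does not involve $d_i$, so $f$ has degree at most two. Also $Z_{b,b}>0$ whenever all $d_t$ with $t\prec i$ are positive.

If $h_i(c)>0$, setting $d_i=0$ shows that $f$ is not the zero polynomial.

If $h_i(c)=0$, put $\rho=W_{i,c}/W_{i,b}$ and $\ell=Z_{b,c}-\rho Z_{b,b}$, so that $f=-d_iW_{i,b}\,\ell$. For $t\prec i$, the coefficient of $d_t$ in $\ell$ is $W_{t,b}(W_{t,c}-\rho W_{t,b})$. Let $\delta$ be the maximum of $|W_{t,c}-\rho W_{t,b}|$ over the types $t\prec i$ that give $b$. Then $W_{s,c}\ge\rho W_{s,b}-\delta$ for all $s\prec i$. Writing $m$ for the sum of the entries of $\Lam$, we obtain $Z_{c,b}\ge\rho Z_{b,b}-\delta m$. Therefore
\begin{equation}\label{eq:ell}
\ell\ge Z_{b,c}-Z_{c,b}-\delta m=\kappa-\delta m .
\end{equation}
If $\delta>0$, then $\ell$ has a non-zero coefficient. If $\delta=0$, then $\ell\ge\kappa>0$. In both cases $f$ is not the zero polynomial.
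\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Unmarked norms are spectral. We have $\|\M\|\le1$. Since $\V^\top\Lam\V$ is a submatrix of $\M$, we also have $\sigma\le1$, and so $\varepsilon\le\sigma/2$.

Put $\eta=14\varepsilon/\sigma^2$. Then $\eta<\gamma\Delta/10\le\gamma^6/10$. With $\theta=\gamma^3/2$ and $\tau=\gamma\Delta/2$, the inequalities \eqref{eq:tol} hold. Moreover $\theta-2\eta\ge\gamma^3/4$ and $\tau+5\eta<\gamma\Delta$, so \eqref{eq:gap} holds.

We show by induction that after $r$ rounds the algorithm holds a matrix $\hat\bS$ with $\|\hat\bS-\M^R\|\le\eta$, where $R$ is obtained from $T$ by removing $r$ successive sources. This is true for $r=0$. If $R$ is empty, the algorithm stops because $\eta\le\theta$. Otherwise Lemma~\ref{lem:round} shows that the next round selects an answer $a$ private to a source $i$, with $\Gamma(a)=A_i$.

\emph{The output vector.} Column $a$ of $\M^R$ is $\mathbf u=\Lambda_{i,i}W_{i,a}\w_i$, and $\|\mathbf u\|_1\ge\gamma^2$. Let $\hat{\mathbf u}$ be column $a$ of $\hat\bS$, set to zero outside $A_i$. Since $|A_i|\le1/\gamma$, we have $\|\hat{\mathbf u}-\mathbf u\|_1\le\eta/\sqrt\gamma$. Hence
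\[
\|\hat\w_i-\w_i\|_1\le\frac{2\|\hat{\mathbf u}-\mathbf u\|_1}{\|\mathbf u\|_1}\le\frac{2\eta}{\gamma^{5/2}},
\]
which is the stated bound.

\emph{The set $P$.} Let $Q=R\setminus\{i\}$ and $U=T\setminus Q$. For $\bS=\M^R$, Claim~\ref{claim:elim} gives
\[
S_{b,b}S_{a,a}-S_{b,a}S_{a,b}=S_{a,a}M^Q_{b,b}.
\]
This is zero if no type in $Q$ gives $b$, and at least $\gamma^6$ otherwise. By \eqref{eq:tol}, $P$ is exactly the set of answers that no type in $Q$ gives. As $Q$ is a lower set, $P$ contains every signature of every type in $U$.

\emph{The exact residual.} Some valid hierarchy lists $U$ first. In that order, $\V_{U,U}$ and $\Lam_{U,U}$ are leading blocks of upper-triangular matrices, so their inverses are blocks of $\V^{-1}$ and $\Lam^{-1}$. The matrix $\X=\W_{U,P}$ contains the columns of $\V_{U,U}$. It therefore has full row rank, and $\|\X^+\|\le1/\sigma_{\min}(\V)$. Thus $\bH=\M_{P,P}=\X^\top\Lam_{U,U}\X$ has rank $|U|$, and
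\[
\bH^+=\X^+\Lam_{U,U}^{-1}(\X^\top)^+,\qquad\|\bH^+\|\le1/\sigma .
\]
Since $\Lam_{Q,U}=0$, we have $\M_{\cdot,P}=\W_{U,\cdot}^\top\Lam_{U,U}\X$ and $\M_{P,\cdot}=\X^\top\Lam_{U,\cdot}\W$. Consequently
\[
\M-\M_{\cdot,P}\bH^+\M_{P,\cdot}=\M-\W_{U,\cdot}^\top\Lam_{U,\cdot}\W=\M^Q .
\]

\emph{The perturbation.} Let $\hat\bH=[\hat\M_{P,P}]_{|U|}$. By Weyl's inequality, $\|\hat\bH-\bH\|\le2\varepsilon$, the rank of $\hat\bH$ is $|U|$, and $\|\hat\bH^+\|\le2/\sigma$. For two matrices of equal rank, Wedin's theorem \cite{wedin} gives
\[
\|\hat\bH^+-\bH^+\|\le2\,\|\hat\bH^+\|\,\|\bH^+\|\,\|\hat\bH-\bH\|,
\]
which here is at most $8\varepsilon/\sigma^2$. Replace $\hat\M$, $\hat\M_{\cdot,P}$, $\hat\M_{P,\cdot}$ and $\hat\bH^+$ in turn by their exact values, using $\|\hat\M\|\le3/2$. The new residual then differs from $\M^Q$ by at most
\[
\varepsilon+\frac{3\varepsilon}{\sigma}+\frac{2\varepsilon}{\sigma}+\frac{8\varepsilon}{\sigma^2}\le\eta .
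\]
This completes the induction.

\emph{Sampling.} We have $\mathbb E\|\hat\M-\M\|_F^2=\sum_{a,c}M_{a,c}(1-M_{a,c})/N\le1/N$. Changing one pair changes $\|\hat\M-\M\|_F$ by at most $\sqrt2/N$. McDiarmid's inequality \cite{mcd} gives
\[
\Pr\big[\|\hat\M-\M\|_F>N^{-1/2}+x\big]\le e^{-Nx^2},
\]
and the last assertion follows.

The induction used only $\varepsilon\le\sigma/2$, \eqref{eq:tol} and \eqref{eq:gap}. For a regular model, these hold for all large $N$ with $\theta=\tau=N^{-1/3}$ and $\varepsilon=N^{-2/5}$. This proves the remark after the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Normalization does not decrease the entries of $\Lam$ or $|f|$, and it at most doubles $\kappa$. So we may work before normalization, with the critical triples that have $\kappa\ge\gamma^3/8$. This set of triples is not random.

Put $x=\beta\gamma^6/(32\phi kn^2)$. The diagonal entries lie in $[0,1]$, so $\phi\ge1$ and $x<\gamma^5/16$. By a union bound, it suffices to show that $\Pr[|f|\le x]\le32\phi x/\gamma^6$ for each triple.

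Suppose that $h_i(c)>0$, and condition on all diagonal entries except $d_i$. By \eqref{eq:f}, $f$ is affine in $d_i$, with constant term at least $\gamma^5$. If its slope has absolute value below $\gamma^5/2$, then $f>x$. Otherwise $|f|\le x$ confines $d_i$ to an interval of length at most $4x/\gamma^5$.

Suppose that $h_i(c)=0$. Then $|f|\ge\gamma^2|\ell|$. If $\delta\le\gamma^3/16$, then \eqref{eq:ell} gives $|f|\ge\gamma^5/16>x$. Otherwise some $d_t$ has a coefficient in $\ell$ of absolute value at least $\gamma^4/16$. Given the other entries, $|\ell|\le x/\gamma^2$ confines $d_t$ to an interval of length at most $32x/\gamma^6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
We use the fact that a semialgebraic map does not increase dimension, and preserves it if the map is injective \cite[Theorem 2.8.8]{bcr}.

The rows of $\W$ lie in a $k$-dimensional subspace. This subspace is the row space of a $k\times n$ matrix $\mathbf Y$ that has an identity matrix in some $k$ columns. Hence $\M=\mathbf Y^\top\mathbf B\mathbf Y$ for a $k\times k$ matrix $\mathbf B$. The possible matrices $\M$ therefore form a set of dimension at most $k(n-k)+k^2=kn$.

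The models with a given pattern of $z$ zeros form a convex set. If it is non-empty, its dimension is
\[
k(n-1)+\frac{k(k+1)}2-z=kn+\frac{k(k-1)}2-z .
\]
Let $\mathcal U$ be the subset of those models that $\M$ determines, within the pattern, up to renaming. It is semialgebraic, and at most $k!$ of its points generate any one matrix. Numbering these points lexicographically splits $\mathcal U$ into finitely many semialgebraic sets, on each of which the map to $\M$ is injective. So $\dim\mathcal U\le kn$. If $z<k(k-1)/2$, then $\mathcal U$ has measure zero among the models with the pattern.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\M$ be symmetric and positive definite. We first show that it has a weakly progressive model if and only if the answers can be ordered so that the Schur complement of every prefix is entrywise non-negative. This includes the empty prefix.

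Given such a model, order the types by the witnessing hierarchy. For each $t$, choose an answer $a_t$ given by $t$ and by no lower-ranked type. These answers are distinct, so $k\le n$, and $k=n$ because $\M$ has rank $n$. With its columns ordered as $a_1,\dots,a_n$, the matrix $\W$ is upper-triangular and invertible. Then $\Lam=\W^{-\top}\M\W^{-1}$ is both symmetric and triangular, hence diagonal. The Schur complement of the first $r$ answers is $\sum_{t>r}\Lambda_{t,t}\w_t\w_t^\top$, restricted to the remaining answers, and it is non-negative. Conversely, given such an order, the successive pivot columns of Gaussian elimination are non-negative. Scaled to sum to one, they form a weakly progressive model with diagonal $\Lam$.

\emph{An ordering problem.} Take a 3-CNF formula with three distinct variables in each clause. We build a graph from two copies of it. Copy $j\in\{1,2\}$ has one vertex for each literal, two twin vertices for each clause, and a hub $z_j$. The hub $z_j$ is joined to all literals of copy $j$. Each clause vertex is joined to its three literals in its own copy, and to both hubs. Let $n$ be the number of vertices.

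Give every pair $a,b$ of distinct non-adjacent vertices a quota $q_{a,b}$. The quota is $0$ for the two hubs, $0$ for opposite literals in one copy, $3$ for twins, and $n$ otherwise. Write $\nu_P(a,b)$ for the number of common neighbours of $a$ and $b$ in a set $P$. Call an order \emph{good} if $\nu_P(a,b)\le q_{a,b}$ for every prefix $P$ and every such pair outside $P$.

Suppose that the formula is satisfiable. List the false literals of copy 1, then $z_1$, then all clause vertices, then all remaining literals, and finally $z_2$. No common neighbour of the hubs precedes $z_1$. The only common neighbour of two opposite literals is their hub, which comes after one of them. A pair of twins is preceded by at most two of its literals and by one hub. So the order is good.

Conversely, take a good order. Let $z_j$ be its first hub and $P$ the prefix just before $z_j$. The quota of the hubs shows that $P$ contains no clause vertex. Now apply the quotas to the prefix $P\cup\{z_j\}$. In copy $j$, the set $P$ must contain at least one literal of each variable, and at most two literals of each clause. For each variable, make one of its literals in $P$ false. Every literal outside $P$ is then true, so the formula is satisfied.

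\emph{The matrix.} Let $\mathbf G$ be the adjacency matrix. Let $B_{a,b}=q_{a,b}+\frac12$ for distinct non-adjacent vertices, and $B_{a,b}=0$ otherwise. Put
\[
\mu=\frac1{40n^3},\qquad \E=\mu\mathbf G+\mu^2\mathbf B,\qquad \M=\I+\E .
\]
Since $\|\mathbf G\|\le n$ and $\|\mathbf B\|\le n^2$, we have $\|\E\|\le2\mu n\le1/2$. So $\M$ is positive definite, and all its Schur complements have positive diagonal. For distinct $a,b\notin P$, the $(a,b)$ entry of the Schur complement of $P$ is
\[
M_{a,b}-\E_{a,P}(\I+\E_{P,P})^{-1}\E_{P,b}=M_{a,b}-\mu^2\nu_P(a,b)+e,
\]
where $e$ is an error term. Replacing the inverse by $\I$ contributes at most $(2\mu n)^2\cdot4\mu n$ to $|e|$. Replacing $\E$ by $\mu\mathbf G$ then contributes at most $2\mu^3n^3+\mu^4n^4$. Thus $|e|\le19\mu^3n^3<\mu^2/2$.

For adjacent $a,b$, the entry is at least $\mu-\mu^2(n+\frac12)>0$. For non-adjacent $a,b$, it is positive if $\nu_P(a,b)\le q_{a,b}$ and negative otherwise. Hence $\M$ has a weakly progressive model exactly when there is a good order, that is, exactly when the formula is satisfiable.
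\end{proof}

\end{document}
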